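\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\TSO}{\mathrm{TSO}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Past}{\mathrm{Past}}
\newcommand{\Max}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mem}[1]{\mathtt{mem}[#1]}
\newcommand{\flip}{\mathtt{flip}}
\newcommand{\mfence}{\mathtt{mfence}}
\newcommand{\assert}{\mathtt{assert}\ }
\newcommand{\rel}[1]{\rightarrow_{\mathit{#1}}}
\newcommand{\aux}[1]{\mathit{#1}}

\begin{document}

\title{Robustness against TSO\\ for Programs that Flip Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether robustness against Total Store Ordering (TSO) preserves the probabilistic guarantees of a randomized program when the scheduler sees all past coin flips. It does not. We call a program strongly robust if every distribution on finite traces that such a scheduler produces under TSO can also be produced under Sequential Consistency (SC).

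We prove that a program is strongly robust iff it is robust and has no feasible \emph{coin attack}, a pattern that can be found by SC reachability in an instrumented program of linear size. Over finite data domains, strong robustness is therefore \textsc{PSpace}-complete, and it remains decidable for an arbitrary number of threads. Robustness alone gives no control over probabilities. For robust finite-domain programs with two threads, two addresses, and unbounded store buffers, it is undecidable whether the worst-case failure probability under TSO equals its SC value $2^{-m}$ or exceeds $1-2^{-m}$.

The two notions also differ in cost. Under TSO, a shared coin for $n$ threads with constant agreement must execute $\Omega(n^2)$ fences in worst-case expectation, and this is tight. In contrast, $O(n\log n)$ executed fences make the shared coin of Bracha and Rachman robust.
\end{abstract}

\section{Introduction}

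Concurrent algorithms are usually proved correct under Sequential Consistency (SC)~\cite{Lamport}, where a store reaches memory at once. They run on processors that implement weaker models such as Total Store Ordering (TSO)~\cite{Sewell}, where a store first waits in a buffer. Robustness connects the two. A program is \emph{robust} if each of its TSO computations has the trace, in the sense of Shasha and Snir~\cite{SS}, of an SC computation. Bouajjani, Derevenetc, and Meyer~\cite{BDM} characterized robustness by the absence of feasible \emph{attacks}, in which one thread delays a store past a load. From this they derived a reduction to SC reachability and a method for inserting a cheapest set of fences.

Many concurrent algorithms flip coins, and their correctness is a statement about probabilities. The standard requirement is that bad outcomes are unlikely against a \emph{strong adversary}, a scheduler that sees the whole past but not the coins still to be flipped~\cite{AspnesSurvey}. Suppose such an algorithm has been proved correct under SC and has been fenced so that it is robust. TSO adds no new traces. \emph{Can it change how likely the traces are?}

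It can, as the left program in Figure~\ref{fig:examples} shows. No thread has both a store and a load, so the program is robust. The scheduler wants both threads to finish with $r_1=r_2$. Under SC, the value of $r_2$ is settled when the coin is flipped: either $t_2$ has already loaded it, or it will be $1$. The scheduler succeeds with probability at most $1/2$. Under TSO, it leaves the store in the buffer, looks at the coin, and only then decides whether the store or the load goes first. It always succeeds.

A fence before each coin flip does not solve the problem. The right program is robust, too, and its flip follows a fence. Consider the outcome $r_1=0\wedge r_2=r_3$. Under SC, $r_1=0$ forces the store to $x$ to precede the flip, and the probability is again at most $1/2$. Under TSO it is $1$. Here the coin is exploited through the buffer of \emph{another} thread.

\begin{figure}[t]
\centering
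$\begin{array}{l|l}
t_1 & t_2\\ \hline
\mem{x}\gets 1 & r_2\gets\mem{x}\\
r_1\gets\flip & \\
 &
\end{array}$
\qquad\quad
$\begin{array}{l|l|l}
t_1 & t_2 & t_3\\ \hline
\mem{x}\gets 1 & \mem{y}\gets 1 & r_3\gets\mem{x}\\
r_1\gets\mem{y} & \mfence & \\
 & r_2\gets\flip &
\end{array}$
\caption{Two robust programs in which TSO raises the probability of an outcome from $1/2$ to $1$. Initially $x=y=0$.}
\label{fig:examples}
\end{figure}

We call a program \emph{strongly robust} if TSO and SC schedulers produce the same distributions on finite traces. Our main result characterizes this property. Besides the attacks of~\cite{BDM}, there is exactly one obstruction, which we call a \emph{coin attack}: a store happens before a coin flip, it can stay buffered, and another thread can still access its address. The characterization holds for any data domain, any number of threads, and unbounded buffers. It mentions neither probabilities nor schedulers, and it reduces strong robustness to plain SC reachability. Over finite data domains the problem is thus \textsc{PSpace}-complete, like robustness itself, and it is decidable for parameterized programs.

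One might prefer to keep ordinary robustness and recompute the one probability of interest under TSO. This looks promising, since robustness makes TSO reachability as easy as SC reachability. Our second result rules it out. For robust finite-domain programs with two threads and two addresses, no algorithm approximates the worst-case failure probability under TSO within any fixed additive error below $1/2$. Whether this probability equals its SC counterpart is undecidable even with a single address, one writer, and one reader.

Our third result shows that the difference affects a classical algorithm and is expensive to repair. Shared coins are the core of randomized consensus~\cite{AH}. The coin of Bracha and Rachman~\cite{BR} for $n$ threads becomes robust with a fence placement that executes $O(n\log n)$ fences. We prove that under TSO \emph{every} shared coin with constant agreement executes $\Omega(n^2)$ fences in worst-case expectation. So the robust version is no longer a correct coin, and no other algorithm achieves its fence count. The strongly robust version matches the lower bound.

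All results concern the strong adversary. We make no claims about schedulers with less information, and we have not implemented the reduction.

\paragraph{Related work:}
The closest work is~\cite{BDM}. We use its programming model, its results on robustness, and its technique for tracking happens-before paths. Robustness against TSO was shown \textsc{PSpace}-complete in~\cite{BMM}. The upper bound now extends to all prefix-closed memory models definable in Kleene algebra with tests~\cite{CSAP}, and a coarser criterion based on the reads-from relation is studied in~\cite{CP}. These notions compare \emph{sets} of executions, so for TSO they accept both programs in Figure~\ref{fig:examples}. We know of no earlier robustness criterion that compares distributions.

Our question and our terminology follow Golab, Higham, and Woelfel~\cite{GHW}. They discovered that linearizable objects do not preserve probabilities against a strong adversary, and that prefix-preserving linearizations do. Attiya and Enea~\cite{AE} relate this to forward simulations. Lemma~\ref{lem:simulation} uses the same idea: it builds a serialization that never has to be revised. What is new is that, for TSO, the existence of such a serialization comes down to a single pattern in SC computations. For general finite Markov decision processes, inclusion between the sets of distributions on label sequences is undecidable~\cite{FKS}.

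In probabilistic TSO~\cite{PTSO}, scheduling and buffer updates are random, so there is no adversary. TSO games~\cite{Games} have an adversary but no coins. The use of a second address to detect overwritten stores, which we need in Section~\ref{sec:failure}, also appears there. Our undecidability proofs start from probabilistic automata~\cite{CL,Rote}. The one in Appendix~\ref{app:single} borrows from Kiefer~\cite{Kiefer} the idea of encoding emptiness in a weighted sum over all words.

That certain operations cannot avoid fences is shown in~\cite{Laws,CCDL}. Our quadratic bound rests instead on the coin-hiding argument of Aspnes~\cite{Aspnes}, who proved that constant bias against $t$ hidden values requires $\Omega(t^2)$ local coins, whatever their range. We observe that under TSO everything a thread does between two fences can be hidden like a single coin, and we give a short direct proof of the resulting bound.

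\section{Randomized Parallel Programs}

\paragraph{Syntax}
We extend the language of~\cite{BDM} by one instruction. A program $P$ has finitely many threads. A thread has local registers and finitely many instructions, each with a source label and a destination label. Instructions may share a source label, which gives branching and non-determinism. The instructions are loads $r\gets\mem{e}$, stores $\mem{e}\gets e'$, $\mfence$, assignments $r\gets e$, assertions $\assert e$, and coin flips $r\gets\flip$. Expressions are functions of the thread's registers. Values come from a data domain that contains $0$ and $1$, and they also serve as addresses. In complexity statements, a finite domain and its functions are given by tables.

\paragraph{TSO Semantics}
A state consists of the current labels, the contents of registers and memory, and one unbounded FIFO buffer per thread. Initially all values are $0$ and all buffers are empty. A \emph{move} of a thread either executes an instruction at its current label or \emph{commits} the oldest store in its buffer to memory. Executing a store appends it to the buffer, where it is \emph{pending} until it is committed. A load returns the thread's latest pending store to the address if there is one, and the memory content otherwise. A fence is enabled only when the thread's buffer is empty, and an assertion only when its expression is non-zero. A flip sets the register to $0$ or $1$.

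A \emph{run} is a finite sequence of moves from the initial state, including the outcomes of flips. A \emph{computation} is a run that ends with empty buffers. Every run extends to a computation by commits. An \emph{access} is a load or a store. A thread is \emph{poised at} address $a$ if some instruction at its current label is an access whose address evaluates to $a$.

\paragraph{SC Semantics}
Under SC, executing a store and committing it form a single move. We regard SC computations as special TSO computations.

\paragraph{Schedulers}
A \emph{scheduler} for TSO or SC maps each run to an enabled move or, if the run is a computation, possibly to \emph{stop}. It resolves all non-determinism except the outcomes of flips, which are independent fair bits. We require that it stops with probability $1$. It need not let all threads finish.

\section{Strong Robustness}

An \emph{event} is an executed instruction. We name it by its thread and its position among the events of that thread. A store and its commit are one event. The \emph{trace} $\Tr(\pi)$ of a run $\pi$ is a graph on its events, each labelled by the instruction and by the address, value, or coin outcome involved. There are four kinds of edges.
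\begin{itemize}
\item $e\rel{po}e'$ if $e$ precedes $e'$ in the same thread.
\item $s\rel{src}l$ if load $l$ takes its value from store $s$.
\item $s\rel{st}s'$, for stores to the same address, if $s$ is committed and $s'$ is committed later or is pending, or if both are pending in the same buffer and $s$ is older.
\item $l\rel{cf}s'$, for a load and a store with the same address, if $l$ reads the initial value or reads from some $s$ with $s\rel{st}s'$.
\end{itemize}
Their union is the \emph{happens-before} relation $\rel{hb}$. For computations this is the usual definition. In an SC computation, all edges point forward.

\begin{lemma}[\cite{SS}]\label{lem:ss}
The trace of a TSO computation is the trace of an SC computation iff it is acyclic. In that case, every topological order of its events is an SC computation with this trace.
\end{lemma}

A scheduler acts on unfinished runs, so we need to know how a trace grows.

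\begin{lemma}\label{lem:growth}
A move never removes an edge from the trace. If it adds an edge into an existing event $e$, then $e$ is a pending store, and the move is a load or a commit by another thread on the address of $e$.
\end{lemma}
\begin{proof}
Edges persist because buffers are FIFO. An instruction other than a load only adds edges into the new event. A load from the buffer reads a store without $st$-successors, so it has no outgoing edge. A load from memory has edges to the pending stores to its address, all of which belong to other threads. A commit of $s$ adds edges from $s$, and from the loads that read $s$, to the pending stores of other threads to the same address. \qed
\end{proof}

A program is \emph{robust} if every TSO computation has the trace of an SC computation. Here a flip counts as a non-deterministic choice between two assignments. Our events carry more detailed labels than those of~\cite{BDM}, but by Lemma~\ref{lem:ss} the robust programs are the same. We use the following known facts. The first is a special case of~\cite[Theorem~1]{BDM}.

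\begin{theorem}[\cite{BDM,BMM}]\label{thm:known}
(a) A program is robust if every control path from a store to a load contains a fence.
(b) Robustness reduces to quadratically many SC reachability queries in programs of linear size.
(c) Over finite data domains, robustness is \textsc{PSpace}-complete, and it is decidable whether a program is robust for all numbers of copies of its threads.
\end{theorem}

A scheduler induces a probability distribution on traces, namely that of the trace of the computation at which it stops. Every SC scheduler can be imitated under TSO. The \emph{strong robustness problem} asks for the converse.
\begin{quote}
{\bf Given:} A randomized parallel program $P$.\\
{\bf Problem:} Is every trace distribution induced by a TSO scheduler for $P$ also induced by an SC scheduler for $P$?
\end{quote}
For a set $E$ of traces, let $\Max_\TSO(E)$ and $\Max_\SC(E)$ be the suprema of the probability of $E$ over all TSO and all SC schedulers. In a strongly robust program they agree. So do the worst-case expectations of every non-negative function of the trace, such as the number of steps. For the probability of reaching a label and for expected step counts, the requirement that schedulers stop is immaterial: one can cut any scheduler off after $k$ moves, empty the buffers, and let $k$ grow.

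\section{Attacks on Strong Robustness}

In both examples of Figure~\ref{fig:examples}, an SC scheduler has to settle a race on a store before a coin is flipped, whereas a TSO scheduler can wait. The following definition describes this situation in terms of SC computations only.

\begin{definition}\label{def:attack}
A \emph{coin attack} $A=(t,\aux{stinst})$ consists of a thread $t$ and one of its store instructions. A \emph{witness} for $A$ is an SC computation $\sigma=\sigma_1\cdot s\cdot\sigma_2$, where $s$ is an execution of $\aux{stinst}$ by $t$, such that:
\begin{description}
\item[(W1)] $t$ executes no fence in $\sigma_2$;
\item[(W2)] once $t$ has stored to an address in $s\cdot\sigma_2$, no other thread accesses that address;
\item[(W3)] $s\rel{hb}^+c$ for some flip $c$, of any thread;
\item[(W4)] after $\sigma$, some thread $u\neq t$ is poised at the address of $s$.
\end{description}
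The attack is \emph{feasible} if it has a witness.
\end{definition}

Conditions (W1) and (W2) say that $s$ and the later stores of $t$ might as well still be in the buffer. In the left program of Figure~\ref{fig:examples}, running $t_1$ gives a witness with $u=t_2$. In the right program, running $t_1$ and then $t_2$ gives a witness with $u=t_3$. There the path in (W3) uses the $cf$-edge on $y$.

\begin{theorem}[Characterization of Strong Robustness]\label{thm:char}
For every program $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is strongly robust.
\item[(ii)] $\Max_\TSO(E)=\Max_\SC(E)$ for every finite set $E$ of traces.
\item[(iii)] $P$ is robust and no coin attack is feasible.
\end{enumerate}
\end{theorem}

Clearly (i) implies (ii). Lemma~\ref{lem:separation} shows that (ii) implies (iii), and Lemmas~\ref{lem:normal} and~\ref{lem:simulation} show that (iii) implies (i). Mixing schedulers does not change the suprema in (ii), so the same programs are strongly robust if schedulers may use private randomness.

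\subsection{From Attacks to Probabilities}

\begin{lemma}\label{lem:separation}
If $P$ is not robust or has a feasible coin attack, then there is a finite set $E$ of traces with $\Max_\SC(E)<\Max_\TSO(E)=1$.
\end{lemma}
\begin{proof}
Let $\tau$ be a TSO computation, to be chosen below. Let $c_1,\dots,c_m$ be its flips in order of execution, and let $b\in\{0,1\}^m$ be their outcomes. Consider the TSO scheduler that follows $\tau$ as long as the outcomes agree with $b$. At the first disagreement, it empties the buffers and stops. It produces $T_0=\Tr(\tau)$ if there is no disagreement, and a trace $T_i$ if the disagreement is at $c_i$. For $E=\{T_0,\dots,T_m\}$ we have $\Max_\TSO(E)=1$.

Fix an SC scheduler. We may generate the coins by assigning an independent bit to every event name in advance. If the scheduler executes a flip with a name other than $c_1,\dots,c_m$, the trace is not in $E$. Membership in $E$ thus depends only on the bits of these $m$ names. It suffices to find one assignment that leads outside $E$, since then $\Max_\SC(E)\le 1-2^{-m}$.

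Suppose all assignments lead into $E$. Let $b^i$ be $b$ with the $i$th bit inverted. The only trace in $E$ whose outcomes are consistent with $b$ is $T_0$, and the only one consistent with $b^i$ is $T_i$. So the SC scheduler produces $T_0$ on $b$ and $T_i$ on $b^i$. If $P$ is not robust, we choose $\tau$ so that $T_0$ is not an SC trace, and have a contradiction.

Otherwise, take a witness $\sigma=\sigma_1\cdot s\cdot\sigma_2$. Let $\pi$ execute the same instructions in the same order, but leave $s$ and all later stores of $t$ pending. By (W1), this blocks no fence. By (W2), every load reads from the same store as in $\sigma$, and on each address the pending stores are last in the store order of $\sigma$. Hence $\pi$ is a TSO run with $\Tr(\pi)=\Tr(\sigma)$. To obtain $\tau$, extend $\pi$ by the access $e$ of $u$ from (W4), commit $e$ if it is a store, and then empty the buffer of $t$. By (W3), there is an $i$ such that
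\[
e\rel{hb}s\rel{hb}^+c_i\quad\text{in }T_0 .
\]
On $b$, the SC scheduler therefore executes $e$ before $c_i$. On $b^i$, it behaves in the same way until $c_i$ is flipped, so $T_i$ contains $e$. But $T_i$ only contains events named in $\pi$, and $e$ is not one of them. \qed
\end{proof}

\subsection{From the Absence of Attacks to SC Schedulers}

To learn the outcome of a flip, an SC scheduler must first execute everything that happens before it. For a TSO run $\pi$, we therefore consider
\[
\Past(\pi):=\{e\mid e\rel{hb}^*c\text{ in }\Tr(\pi)\text{ for some flip }c\}.
\]
We call $\pi$ \emph{exposed} if $\Past(\pi)$ contains a pending store $s$, say of thread $t$ to address $a$, and some thread $u\neq t$ is poised at $a$ or has a pending store to $a$. In an exposed run, many threads may have used their buffers, and in any way. In a robust program, this generality is not needed.

\begin{lemma}\label{lem:normal}
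A robust program with an exposed run has a feasible coin attack.
\end{lemma}
\begin{proof}
Let $\pi,s,t,u,a$ be as above, and fix a happens-before path from $s$ to a flip~$c$.

We first arrange that $u$ is poised at $a$. Suppose instead that $u$ has a pending store $s'$ to $a$. Let $Z_t$ consist of $s$ and the later events of $t$, and let $Z_u$ consist of $s'$ and the later events of $u$. Consider the last event of the path that lies in $Z_t\cup Z_u$. Exchanging the roles of $(t,s)$ and $(u,s')$ if necessary, we may assume that it lies in $Z_t$. It is $s$ or a $po$-successor of $s$, so there is a path from $s$ to $c$ that avoids $Z_u$. Now delete $Z_u$ from $\pi$. All stores in $Z_u$ are pending, so no event outside $Z_u$ has read them. The result is thus a run, and the remaining events keep the edges between them. In this run, which we again call $\pi$, store $s$ is pending, $s\rel{hb}^+c$ holds, and $u$ is poised at $a$.

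Extend $\pi$ to $\pi'$ by emptying the buffers of all threads except $t$. Then empty the buffer of $t$ to obtain a computation $\tau$. By robustness and Lemma~\ref{lem:ss}, there is an SC computation $\sigma=\sigma_1\cdot s\cdot\sigma_2$ with trace $\Tr(\tau)$. We check that it is a witness.

Since $s$ is pending in $\pi$, thread $t$ has executed no fence after $s$, which is (W1). Edges persist, which gives (W3). Every thread has the same label and registers after $\sigma$ as after $\pi$, which gives (W4). For (W2), let $s''$ be $s$ or a later store of $t$, and let $e$ be an access of another thread to the same address. The store $s''$ is pending in $\pi'$. If $e$ is a store, it is committed in $\pi'$, so $e\rel{st}s''$. If $e$ is a load, it reads the initial value or a store that is committed in $\pi'$, so $e\rel{cf}s''$. In both cases, $e$ precedes $s''$ in $\sigma$. \qed
\end{proof}

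\begin{lemma}\label{lem:simulation}
A robust program without exposed runs is strongly robust.
\end{lemma}
\begin{proof}
We first show that the past of a coin never changes:
\begin{quote}
$(*)$ If $\pi'$ extends $\pi$, then the events of $\Past(\pi)$ have the same incoming edges in $\Tr(\pi')$ as in $\Tr(\pi)$.
\end{quote}
Otherwise, some move after an intermediate run $\pi''$ adds an edge into an event $e\in\Past(\pi)\subseteq\Past(\pi'')$. By Lemma~\ref{lem:growth}, $e$ is a pending store, and the move is a load or a commit by another thread on its address. So $\pi''$ is exposed, a contradiction.

Given a TSO scheduler $S$, we define an SC scheduler $S'$ that simulates $S$ and executes as little as possible. It maintains a TSO run $\pi$ of $S$. The invariant is that the SC computation executed so far is a topological order of $\Past(\pi)$. There are three cases.

If $S$ selects a move other than a flip, $S'$ appends it to $\pi$ and executes nothing. By $(*)$, the set $\Past(\pi)$ and its edges do not change.

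Suppose $S$ selects a flip $c$. The set $\Past(\pi\cdot c)$ and its edges do not depend on the outcome. The only flip in $\Past(\pi\cdot c)\setminus\Past(\pi)$ is $c$, and it has no outgoing edge. Scheduler $S'$ executes the events of this difference in a topological order that ends with $c$. It then appends $c$ to $\pi$, with the outcome just obtained. To see that these moves are possible, extend $\pi\cdot c$, with either outcome, to a computation $\tau$. Its trace is acyclic by robustness. By $(*)$, both $\Past(\pi)$ and $\Past(\pi\cdot c)$ are closed under predecessors in $\Tr(\tau)$ and have gained no edges. So the sequence executed by $S'$ is a prefix of a topological order of $\Tr(\tau)$. By Lemma~\ref{lem:ss}, it is an SC computation in which all events have their intended labels.

If $S$ stops, then $\pi$ is a computation, and $S'$ executes the remaining events of $\Tr(\pi)$ in topological order and stops. By Lemma~\ref{lem:ss}, the resulting trace is $\Tr(\pi)$.

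Since $S$ stops with probability $1$, it always reaches the next flip or stops within finitely many moves. Moreover, $\pi$ can be recomputed from the outcomes seen so far. Hence $S'$ is well defined. On every sequence of outcomes, $S$ and $S'$ perform the same flips in the same order and produce the same trace. \qed
\end{proof}

This proves Theorem~\ref{thm:char}. It yields a simple sufficient condition.

\begin{corollary}\label{cor:syntactic}
A program is strongly robust if every control path from a store to a load or to a flip contains a fence.
\end{corollary}
\begin{proof}
The program is robust by Theorem~\ref{thm:known}(a). In a witness, $t$ would execute neither loads nor flips after $s$, by (W1). By (W2), no edge leads from $s$ or a later event of $t$ to another thread. So (W3) fails. \qed
\end{proof}

\section{Instrumentation}

Witnesses are SC computations of $P$ itself, so no buffer has to be emulated. It suffices to monitor the four conditions. For (W3), we use the access levels of~\cite{BDM}.

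Fix a coin attack $A=(t,\aux{stinst})$. The instrumented program $P_A$ has a global variable $\aux{target}$, initially $\bot$, and global flags $\aux{coin}$ and $\aux{suc}$. For each address $a$, it has a flag $\aux{dirty}[a]$ and a level $\aux{lev}[a]$ ranging over $0<\mathsf{ld}<\mathsf{st}$. Each thread has local flags $\aux{att}$ and $\aux{dep}$. All flags and levels start at $0$. Every instruction is executed atomically with the code that Table~\ref{tab:instr} attaches to it. Under SC, such atomic blocks can be implemented by one global lock. The size of $P_A$ is linear in that of $P$, and $P_A$ contains no flips.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{0.72\textwidth}|}
\hline
$\aux{stinst}$ on $a$ & If $\aux{target}=\bot$, optionally set $\aux{target}:=a$, $\aux{att}:=1$, $\aux{dep}:=1$. Then proceed as for any store.\\ \hline
store to $a$ & Block if $\aux{dirty}[a]\wedge\neg\aux{att}$. If $\aux{lev}[a]\ge\mathsf{ld}$, set $\aux{dep}$. If $\aux{dep}$, set $\aux{lev}[a]:=\mathsf{st}$. If $\aux{att}$, set $\aux{dirty}[a]$.\\ \hline
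load from $a$ & Block if $\aux{dirty}[a]\wedge\neg\aux{att}$. If $\aux{lev}[a]=\mathsf{st}$, set $\aux{dep}$. If $\aux{dep}$, set $\aux{lev}[a]:=\max\{\aux{lev}[a],\mathsf{ld}\}$.\\ \hline
fence & Block if $\aux{att}$.\\ \hline
flip & Choose the outcome non-deterministically. If $\aux{dep}$, set $\aux{coin}$.\\ \hline
poised at $a$ & Additional move: if $\neg\aux{att}\wedge\aux{coin}\wedge a=\aux{target}$, set $\aux{suc}$.\\ \hline
\end{tabular}
\medskip
\caption{Instrumentation for the coin attack $(t,\aux{stinst})$.}
\label{tab:instr}
\end{table}

\begin{theorem}[Soundness and Completeness]\label{thm:instr}
A coin attack $A$ is feasible in $P$ iff $P_A$ reaches a state with $\aux{suc}=1$ under SC.
\end{theorem}
\begin{proof}
The option in the first row is taken at most once, and it must be taken before $\aux{suc}$ can be set. It selects the store $s$. Afterwards, $\aux{att}$ holds only in $t$, and $\aux{dirty}$ marks the addresses to which $t$ has stored from $s$ on. The blocking conditions thus exclude exactly the violations of (W1) and (W2). Nothing else restricts the original program.

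Call an event $e$ \emph{dependent} if $s\rel{hb}^*e$. In an SC computation, a new event has edges from all earlier events of its thread. A new store also has edges from all earlier accesses to its address. A new load has an edge from the last store to its address, which is dependent iff some earlier store to that address is. There are no other new edges. By induction, $\aux{dep}$ holds iff the last event of the thread is dependent, and $\aux{lev}[a]$ is the largest type of a dependent access to $a$. Hence $\aux{coin}$ holds iff (W3) does. The last row tests this together with (W4). \qed
\end{proof}

As in~\cite{BDM}, a \emph{parameterized program} stands for all its instances, which have any finite number of copies of each thread. It is strongly robust if all instances are.

\begin{theorem}[From Strong Robustness to SC Reachability]\label{thm:decide}
Strong robustness reduces to quadratically many SC reachability queries in non-probabilistic programs of linear size. Over finite data domains, it is \textsc{PSpace}-complete, and it is decidable for parameterized programs.
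\end{theorem}
\begin{proof}
There are linearly many coin attacks, so the reduction follows from Theorems~\ref{thm:known}(b), \ref{thm:char}, and~\ref{thm:instr}. Over a finite domain, the states of $P_A$ have polynomial size, which gives membership in \textsc{PSpace}. A program without flips has no feasible coin attack, so hardness follows from Theorem~\ref{thm:known}(c).

In the parameterized case, robustness is decidable by Theorem~\ref{thm:known}(c). For coin attacks, we give all copies of a thread the same instrumentation. The atomic test of $\aux{target}$ lets at most one copy attack. We then count threads~\cite{GS}. Take a Petri net with one place for each valuation of the shared variables and one place for each local state. Initially there is one token, on the initial valuation. An atomic block moves this token and one token on a local state. Further transitions create tokens on the initial local states. Some instance sets $\aux{suc}$ iff a place with $\aux{suc}=1$ is coverable, which is decidable~\cite{Rackoff}. \qed
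\end{proof}

\section{Failure Probabilities of Robust Programs}\label{sec:failure}

We now ask what can be said about a program that is merely robust. Fix a label $\aux{fail}$. Let $p_\SC(P)$ and $p_\TSO(P)$ be the values of $\Max_\SC$ and $\Max_\TSO$ on the set of traces in which $\aux{fail}$ is reached. Over a finite domain, $p_\SC(P)$ is the value of a finite Markov decision process and can be computed exactly. If $P$ is robust, then $p_\TSO(P)=0$ iff $p_\SC(P)=0$. Positive probabilities behave differently.

\begin{theorem}[Inapproximability]\label{thm:gap}
Fix $m\ge1$. Consider robust programs with two threads, two addresses, and data domain $\{0,1,2\}$ that satisfy $p_\SC(P)=2^{-m}$. No algorithm distinguishes those with $p_\TSO(P)=2^{-m}$ from those with $p_\TSO(P)>1-2^{-m}$.
\end{theorem}

We reduce from probabilistic finite automata $B$ with rational transition probabilities. Let $B(w)$ be the probability that $B$ accepts the word $w$, and let $\val(B)=\sup_wB(w)$. Condon and Lipton~\cite{CL} proved that, for every $\varepsilon>0$, no algorithm distinguishes $\val(B)\le\varepsilon$ from $\val(B)>1-\varepsilon$; see~\cite[Section~4]{Rote} for a full proof.

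In the reduction, a writer fills its buffer with random bits. The scheduler can wait until a word of its choice appears there. A reader then runs $B$ on this word. The scheduler also sees the reader's coins, and hence the state of $B$, so it must be unable to change the word once the simulation has begun. In particular, it must not drop bits by committing several stores at once.

The \emph{writer} repeats
\[
r\gets\flip;\quad\mem{x}\gets r+1;\quad r\gets\flip;\quad\mem{y}\gets r+1 .
\]
Let $\alpha_1,\alpha_2,\dots$ be its coins. The \emph{reader} obtains a bit by the following \emph{receive} operation. Its $i$th receive uses $(a,a')=(x,y)$ if $i$ is odd and $(a,a')=(y,x)$ if $i$ is even:
\begin{align*}
&r_1\gets\mem{a};\quad\assert r_1\neq0;\quad\mem{a}\gets0;\quad\mfence;\\
&r_2\gets\mem{a'};\quad\assert r_2=0 .
\end{align*}
The received bit is $r_1-1$. The reader performs no other accesses.

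\begin{lemma}\label{lem:channel}
If the $i$th receive completes in a TSO run, then it yields $\alpha_i$. At the time of its last load, exactly $i$ stores of the writer have been committed, and both addresses hold $0$.
\end{lemma}
\begin{proof}
We use induction on $i$, starting from the initial state for $i=0$. At the last load of receive $i-1$, exactly $i-1$ stores are committed and both addresses hold $0$. The writer's next two stores go to $a$ and then to $a'$, with non-zero values. Receive $i$ does not write $a'$ and finds it $0$ at its last load. So store $i+1$ is not yet committed at that time. The non-zero value seen by the first load therefore comes from store $i$ and equals $\alpha_i+1$. The reader's reset of $a$ is committed after store $i$ and, due to the fence, before the last load. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
Given $B$, fix a binary block code for its letters and for an end marker $\#$. The reader first receives and discards any number of bits. It then chooses one of two branches. All these choices are non-deterministic.
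\begin{description}
\item[Lottery.] Flip $m$ coins, and fail if all are $0$.
\item[Test.] Receive $m+2$ bits, and halt unless all are $0$. Then receive and decode letters, halting on an invalid block, and simulate $B$ on them. Rational probabilities are realized by rejection sampling. On $\#$, fail if $B$ is in an accepting state, and halt otherwise.
\end{description}
The finite control is kept in the labels. The program $P$ is robust by Theorem~\ref{thm:known}(a). We show that
\[
p_\SC(P)=2^{-m}\qquad\text{and}\qquad p_\TSO(P)=\max\{2^{-m},\val(B)\}.
\]
The theorem then follows with $\varepsilon=2^{-m}$. The lottery gives the lower bound $2^{-m}$ in both models.

Consider an SC scheduler at the moment the branch is chosen, after $k$ receives. In the lottery, it fails with probability at most $2^{-m}$. Suppose it chooses the test. If the writer has performed $k+2$ or more stores, the next receive cannot complete, by Lemma~\ref{lem:channel}. Otherwise, the writer has flipped at most $k+2$ coins. By the same lemma, failure requires that the $m$ future coins $\alpha_{k+3},\dots,\alpha_{k+m+2}$ are all $0$. Hence $p_\SC(P)=2^{-m}$.

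Consider a TSO scheduler, and draw the writer's coins $\alpha$ and the reader's coins $\beta$ independently in advance. The reader flips no coin before it chooses a branch. So the branch and the number $k$ of discarded bits are functions of $\alpha$. By Lemma~\ref{lem:channel}, the test can fail only if $\alpha_{k+1}\alpha_{k+2}\cdots$ starts with $0^{m+2}$ followed by the code of some $w\#$. This $w$ is also a function of $\alpha$. Given $\alpha$, failure therefore requires $\beta$ to lie in a set of measure $2^{-m}$ or $B(w)$. This proves the upper bound.

For the lower bound, fix a word $w$. Run the writer without commits until its buffer contains the bits $0^{m+2}$ followed by the code of $w\#$. This happens with probability $1$, say after $k$ other bits. Then alternate one commit of the writer with one receive, choose the test after $k$ receives, and let the reader finish. It fails with probability $B(w)$. \qed
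\end{proof}

The reader above has to write in order to detect dropped bits. For the exact comparison of the two probabilities, even this is unnecessary.

\begin{theorem}[Appendix~\ref{app:single}]\label{thm:single}
Whether $p_\TSO(P)=p_\SC(P)$ is undecidable for finite-domain programs with one address and two threads, one of which never loads and the other of which never stores.
\end{theorem}

All such programs are robust. Thus it is decidable whether TSO preserves \emph{all} probabilities of a finite-domain program, but not whether it preserves a given one.

\section{Fence Insertion}

By Corollary~\ref{cor:syntactic}, strong robustness can always be enforced by fences. Over finite domains, a cheapest set of fence positions for given rational costs can be found in polynomial space, by enumerating the sets and applying Theorem~\ref{thm:decide}. We now show that preserving probabilities can require far more executed fences than robustness, and that this cost does not come from the strictness of our definition.

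\subsection{A Lower Bound for Shared Coins}

Consider a program with $n\ge2$ threads, each of which can \emph{return} $0$ or $1$ by a final local instruction. It is a \emph{shared coin with agreement $\delta$} in a memory model if the following holds in that model (cf.~\cite{AH}).
\begin{description}
\item[(C1)] After every run, each thread that has not returned can be scheduled alone so that it returns with probability $1$.
\item[(C2)] For each $v\in\{0,1\}$ and each scheduler, with probability at least $\delta$ no thread returns a value other than $v$.
\end{description}
Condition (C1) is weaker than wait-freedom. We restrict neither the data domain nor the number of writers per address.

\begin{theorem}[Fences for Shared Coins]\label{thm:fences}
For every shared coin with agreement $\delta$ under TSO, the supremum over all schedulers of the expected number of executed fences is at least $\delta^2(n-1)^2/4-n$.
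\end{theorem}
\begin{proof}
For a run $\pi$ and a non-empty set $L$ of threads, consider all ways of scheduling from $\pi$ on that use only instructions and commits of threads in $L$. Let $q_v(\pi,L)$ be the supremum of the probability that the first value returned in the whole run is $v$. By (C1), $q_0+q_1\ge1$, so
\[
I(\pi,L):=[\,1-q_0(\pi,L),\ q_1(\pi,L)\,]
\]
is a non-empty interval. We write $|I|$ for the length of an interval. The following facts are immediate from the definition.
\begin{enumerate}
\item[(1)] Initially $I\subseteq[\delta,1-\delta]$, by (C2). After a first return of $v$, we have $I=\{v\}$.
\item[(2)] Removing a thread from $L$ replaces $I$ by a subinterval.
\item[(3)] Scheduling threads of $L$ for an almost surely finite time increases neither $q_0$ nor $q_1$ in expectation. In particular, a move other than a flip replaces $I$ by a subinterval.
\end{enumerate}

Put $\lambda=2/(n-1)$. Our scheduler works in rounds. It maintains the set $L$ of threads it has not abandoned, and their buffers are empty between rounds. In a round starting from $\pi$, it picks a thread $t\in L$. It runs $t$ alone as in (C1), but without commits, until $t$ is about to execute a fence or to return. A thread that runs alone loads the same values whether or not its stores are committed. So this phase ends with probability $1$, in a random run $\pi'$.

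The phase changes only the label, the registers, and the buffer of $t$. Therefore
\[
J:=I(\pi,L\setminus\{t\})=I(\pi',L\setminus\{t\})\subseteq I(\pi',L),
\]
and $J$ does not depend on the coins of the round. If $|I(\pi',L)|\ge|J|+\lambda$, the scheduler abandons $t$, and we put $K:=J$. Otherwise, it empties the buffer of $t$ and executes the fence or the return, and we put $K:=I(\pi',L)$. In both cases,
\[
J\subseteq K\subseteq I(\pi',L)\qquad\text{and}\qquad|K|<|J|+\lambda ,
\]
and the interval after the round is contained in $K$. The rounds end when a thread returns or when $n-1$ threads have been abandoned. Let $N$ be the number of rounds. At least $N-n$ of them execute a fence, so it suffices to show $\Ex[N]\ge\delta^2/\lambda^2$. We may assume that $\Ex[N]$ is finite.

We first bound the number of abandoned threads. By (3), the phase from $\pi$ to $\pi'$ does not increase the length of the interval in expectation. Abandoning $t$ reduces the length by at least $\lambda$, and the rest of the round does not increase it. The initial length is at most $1$, so at most $1/\lambda=(n-1)/2$ threads are abandoned in expectation. By Markov's inequality, the rounds end with a return with probability at least $1/2$.

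Next we bound how fast the endpoints can move outwards. In round $i$, let
\[
X_i:=\max K-\Ex[\max K\mid\pi],\qquad Y_i:=\min K-\Ex[\min K\mid\pi].
\]
Given $\pi$, each endpoint of $K$ lies in a fixed interval of length $\lambda$ next to the corresponding endpoint of $J$. So $X_i$ and $Y_i$ are martingale differences with conditional variance at most $\lambda^2/4$. Their sums $X$ and $Y$ over all rounds satisfy
\[
\Ex[X^2+Y^2]\le\lambda^2\,\Ex[N]/2 .
\]
By (3) and $K\subseteq I(\pi',L)$, we have $\Ex[\max K\mid\pi]\le\max I(\pi,L)$. Hence the upper endpoint after round $i$ is at most the one before it plus $X_i$. Symmetrically, the lower endpoint after round $i$ is at least the one before it plus $Y_i$. By (1), a return of $1$ implies $X\ge\delta$, and a return of $0$ implies $Y\le-\delta$. Thus $\Ex[X^2+Y^2]\ge\delta^2/2$, and $\Ex[N]\ge\delta^2/\lambda^2$ follows. \qed
\end{proof}

\subsection{The Coin of Bracha and Rachman}

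In the coin of~\cite{BR}, see also~\cite{AspnesSurvey}, each thread owns one address. It holds the number and the sum of the thread's votes. A thread executes the following code.
\begin{quote}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{repeat}\\
\>\textbf{do} $k$ times: flip a vote $\pm1$; store the updated number and sum;\\
\>$(\dagger)$\\
\>load all $n$ addresses;\\
\textbf{until} the loaded numbers add up to more than $n^2$;\\
load all $n$ addresses again, and return the majority of the votes seen.
\end{tabbing}
\end{quote}
Bracha and Rachman prove that, for a suitable batch size $k=\Theta(n/\log n)$, this is a shared coin under SC whose agreement is at least a constant $\delta_0>0$ for all large $n$. Let $C_n$ be this program with a fence at $(\dagger)$. Let $C'_n$ be the program with a fence after every store.

\begin{corollary}\label{cor:br}
(a) Program $C_n$ is robust and executes $O(n\log n)$ fences in every run. It has agreement $\delta_0$ under SC, but any agreement it has under TSO is $O(\sqrt{(\log n)/n})$.
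(b) Program $C'_n$ is strongly robust, executes $O(n^2)$ fences in every run, and has agreement $\delta_0$ under TSO.
\end{corollary}
\begin{proof}
Program $C_n$ is robust by Theorem~\ref{thm:known}(a). Each fence completes a batch of $k$ committed votes. So at most $n^2/k$ fences are executed while memory records at most $n^2$ votes. After that, each thread executes at most one more fence, because the subsequent loads end its loop. This gives $n^2/k+n=O(n\log n)$ fences, and Theorem~\ref{thm:fences} bounds the agreement under TSO.

The same count of batches shows that $C'_n$ executes $O(n^2)$ stores, and hence $O(n^2)$ fences. It is strongly robust by Corollary~\ref{cor:syntactic}, so (C2) carries over from SC. Condition (C1) is clear. \qed
\end{proof}

For agreement $\delta_0$, Theorem~\ref{thm:fences} is thus tight up to a constant factor. The reason $C_n$ fails is visible in the code. An SC scheduler can withhold one vote per thread after seeing it. A TSO scheduler can withhold a whole batch, and it needs no new trace to do so.

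\appendix

\section{Undecidability with a Single Address}\label{app:single}

With one address and a reader that never stores, the scheduler can drop messages unnoticed. We arrange that dropping a message never helps it.

\begin{proof}[of Theorem~\ref{thm:single}]
Given a probabilistic automaton $B$ over $\{0,1\}$ with transition probabilities in $\{0,\frac12,1\}$, it is undecidable whether $B(w)>\frac12$ for some word $w$~\cite[Theorem~1]{Rote}. We modify $B$ so that it ignores the first three letters and rejects all words with fewer than three letters. This does not change the answer.

The writer sends a random word $w$ followed by $\#$ through address $x$. In step $i=1,2,\dots$, it flips a coin to decide whether to finish. If so, it stores $(i\bmod2,\#)$ and halts. Otherwise, it flips a letter $a$ and stores $(i\bmod2,a)$. Each word $w$ is sent with probability $\mu(w)=2^{-2|w|-1}$. The initial value of $x$ counts as having parity $0$.

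The reader first chooses non-deterministically between \emph{mode $B$} and \emph{mode $\frac12$}. In step $j=1,2,\dots$, it loads $x$ and accepts the message by asserting that its parity is $j\bmod2$. To \emph{take a risk} means to flip a coin and to fail if it shows $1$. On a letter, the reader takes a risk and simulates a transition of $B$. On $\#$, it computes a verdict. In mode $B$, the verdict is positive iff $B$ is in an accepting state. In mode $\frac12$, it is given by a fresh coin. If the verdict is positive, the reader takes one more risk. Then it halts.

Fix a TSO scheduler. Draw the writer's coins, the coins for the risks, and the reader's other coins independently in advance. The reader flips nothing before it chooses the mode, so the mode is a function of $w$. Let $f(w)$ be $B(w)$ or $\frac12$ according to this mode, and $0$ if no mode is ever chosen.

Successive accepted messages have different parities, so they form a subsequence of $w\#$. If the reader does not accept all of $w\#$, it takes at most $|w|$ risks. Failure therefore requires that one of the first $|w|$ risk coins shows $1$, or that the verdict on the full word $w$ is positive and the next risk coin shows $1$. Hence
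\begin{equation}\label{eq:risk}
\Pr[\aux{fail}\mid w]\ \le\ 1-2^{-|w|}+2^{-|w|-1}f(w).
\end{equation}
Equality holds if the scheduler delivers every message and lets the reader finish. A TSO scheduler can run the writer to its end without commits, choose the better mode for $w$, and then deliver the messages one by one. So
\[
p_\TSO(P)=\sum_w\mu(w)\Bigl(1-2^{-|w|}+2^{-|w|-1}\max\{B(w),\tfrac12\}\Bigr).
\]
If $B(w)\le\frac12$ for all $w$, an SC scheduler attains this value by choosing mode $\frac12$ and delivering every message.

Otherwise, there is a word $w^+$ that starts with $000$ and has $B(w^+)>\frac12$. The word $w^-=00$ has $B(w^-)=0$. Fix an SC scheduler. Its runs for $w^+$ and for $w^-$ coincide until the mode is chosen or the second store is performed. If the mode is chosen first, it is the same for both words, and so it is the worse mode for one of them. If not, the first message is never accepted, and the last term of~\eqref{eq:risk} is lost for $w^-$. In each case, the scheduler falls short of $p_\TSO(P)$ by at least
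\[
\min_{w\in\{w^+,w^-\}}\mu(w)\,2^{-|w|-1}\,\bigl|B(w)-\tfrac12\bigr|\ >\ 0 .
\]
This bound does not depend on the scheduler, so $p_\SC(P)<p_\TSO(P)$. Thus the two probabilities are equal iff $B(w)\le\frac12$ for all $w$. \qed
\end{proof}

\end{document}
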